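# Layered Graph Security Games on a Common Graph: Memory Lower Bounds and Inapproximability

Claude

*Autonomous unpublished manuscript*

## Abstract

In a layered graph security game, an attacker and a defender each choose a path through $L$ layers. Černý, Ling, Kroer and Iyengar conjectured that a Markovian equilibrium exists when both players use the same graph, utilities are binary, all targets have value 1, and interdiction means sharing an edge. We disprove this conjecture and prove lower bounds within the same class. Markovian play can cost either player a factor $\Omega(\log L/\log\log L)$ in capture probability. For every $\epsilon>0$ there are $\delta>0$ and games in which an optimal attacker is caught with probability at most $\epsilon$, while every attacker with $L^\delta$ memory states can be caught with probability at least $1-\epsilon$. It is also NP-hard to distinguish equilibrium capture probability 1 from at most $\epsilon$. Unless NP has subexponential algorithms, no quasi-polynomial algorithm approximates this probability within a factor $o(\log L/\log\log L)$. The same bound holds, and is tight, for the defender's best response to a Markovian attacker.

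## 1 Introduction

Patrolling and interdiction problems ask two opponents to randomize over routes. The layered graph security games (LGSGs) of Černý et al. [2024] describe these routes as paths in layered graphs. When interdiction penalties add up, an equilibrium is a pair of flows. It can be found in polynomial time and played without remembering the past. When only the first interdiction matters, Černý et al. show that both properties fail.

Their counterexample and hardness proof give the players different graphs. Their Conjecture 1 states that Markovian equilibria return when the graphs coincide, targets have unit value, and interdiction occurs on shared edges. We call these *common-graph games*. The conjecture is plausible because any junction at which one player could use memory also lets the opponent change course.

We make four contributions, all for common-graph games. (i) We refute the conjecture with a 17-layer example, and construct games in which the optimal defender almost always succeeds while Markovian defenders almost always fail (Section 4.1). (ii) We show that attackers with $M$ memory states can lose a factor $\Omega(\log L/\log(M\log L))$. For every fixed additive tolerance in $(0,1)$, the attacker's worst-case memory requirement on polynomial-size graphs is $\Theta(\log L)$ bits (Section 4.2). (iii) We prove that reaching any fixed equilibrium gap below 1 is NP-hard, although every strategy profile has gap at most 1 (Section 5.1). (iv) Assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, we show that $\Theta(\log L/\log\log L)$ is the best ratio achievable in quasi-polynomial time for responding to a Markovian attacker (Section 5.2).

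## 2 Related Work

**Security games with two mobile players** were studied by Zhang et al. [2017] and Černý et al. [2024], who prove NP-hardness of exact solution. Lin et al. [2026] and Samanta et al. [2026] prove NP-hardness of exact best responses in related models. We know of no published resolution of the conjecture, and no published inapproximability result for common-graph games.

**Imperfect recall** can separate behavioral from mixed strategies [Kuhn, 1953]. Berker et al. [2024] quantify the value of recall in extensive-form games, and Kaplowitz et al. [2026] show that history matters in state-adversarial MDPs. Those models allow payoffs and information to be designed. Here a single graph determines both players' options and all payoffs. Our upper bound on memory is the sampling theorem of Althöfer [1994] and Lipton and Young [1994].

**Group Steiner and orienteering problems** supply several of our tools. Recursive composition, with a recurrence of the form $\lambda\mapsto\lambda-\Omega(\lambda^2)$, underlies the lower bounds of Halperin et al. [2007] and Halperin and Krauthgamer [2003]. Grandoni et al. [2019] use subexponential-size instances to obtain tight thresholds for quasi-polynomial time; see also Ghuge and Nagarajan [2020]. Our algorithm is the recursive greedy method of Chekuri and Pál [2005]. The additional difficulty here is that the objects to be covered are paths of the defender's own graph. The defender may travel along them, and the attacker may splice them together.

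## 3 Games on a Common Graph

Both players choose a path from the source to the last layer of one graph $G$, which has $L$ layers and edge set $E$. Two paths *meet* if they share an edge. The attacker receives 0 if the paths meet and 1 otherwise.

The *risk* of a mixed attacker strategy is the largest probability with which a defender path meets it. The *guarantee* of a mixed defender strategy is the smallest probability with which it meets an attacker path. By the minimax theorem, the minimum risk equals the maximum guarantee. We call this number the *capture value* $c(G)$. The *equilibrium gap* of a profile is the attacker's risk minus the defender's guarantee.

### 3.1 Strategies with Memory

An *$M$-state strategy* starts in a random state from $[M]=\{1,\dots,M\}$. At each step it draws the next edge and next state from a distribution that depends arbitrarily on the current vertex and state. Markovian strategies are the case $M=1$. A mixture of $M$ paths is an $M$-state strategy.

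It helps to allow unnormalized strategies. An *$M$-state measure* gives the path $e_1\cdots e_r$ the weight
$$\mu(e_1\cdots e_r)=a^\top A_{e_1}\cdots A_{e_r}z,$$
where the vectors $a,z$ and the $M\times M$ matrices $A_e$ are nonnegative. Write $|\mu|$ for its total mass. Every $M$-state strategy is such a measure.

### 3.2 Networks

A *network* is an acyclic multigraph with one source and one sink. All the definitions above apply to networks. Unless stated otherwise, paths run from source to sink. A *bundle* consists of $w$ parallel edges, where $w$ is a parameter.

A network whose longest path has $d$ edges becomes a common-graph game with any number $L\ge 2d+1$ of layers. Put the sink in layer $L$. Put every other vertex in layer $2j+1$, where $j$ is its longest distance from the source. Then subdivide the edges. This removes parallel edges and multiplies the edge count by at most $L$. It preserves paths, meetings and $M$-state strategies, so it suffices to construct networks.

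## 4 The Role of Memory on a Common Graph

Each construction builds a network from copies of a smaller network $H$ and is then iterated. Proofs are in the appendix.

### 4.1 Markovian Defenders

The *ladder* $\mathrm{Lad}(H)$ has junctions $u_0,\dots,u_{n-1}$, with source $u_0$ and sink $u_{n-1}$. For $1\le i<n$, slot $i$ contains two copies of $H$.

- The copy $S_i$ starts at $u_{i-1}$. Its sink has an edge to $u_i$ and a bundle to $u_{n-1}$.
- The copy $F_{i+1}$ ends at $u_i$. Its source has an edge from $u_{i-1}$ and a bundle from $u_0$.

*Pair $i$* consists of $F_i$ followed by $S_i$. Pair 1 is $S_1$ alone, and pair $n$ is $F_n$ alone. With memory, the defender can use the $n-1$ slots to cover $n-1$ different pairs. A Markovian defender forgets whether the first half of a pair has already been covered.

**Lemma 1.** *We have $c(\mathrm{Lad}(H))\ge(1-1/n)\,c(H)$. If every Markovian defender on $H$ has guarantee at most $\lambda\le1$, then every Markovian defender on $\mathrm{Lad}(H)$ has guarantee at most $\lambda-\lambda^2/4+2/w$.*

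**Example 1.** Let $H$ be one edge, $n=5$ and $w=50$. The longest path has 8 edges, so 17 layers suffice. The capture value is at least $0.8$, but no Markovian defender guarantees more than $0.79$. Hence the conjecture is false.

**Proposition 1.** *For all large $L$, there is a common-graph game with $L$ layers, at most $L^2$ edges and capture value $1-O(\log\log L/\log L)$, in which every Markovian defender has guarantee $O(\log\log L/\log L)$.*

### 4.2 Attackers with Bounded Memory

The attacker uses memory for the opposite purpose: to make the defender's inspections redundant. Fix integers $M\ge1$ and $n\ge12$, and set
$$B=2nM,\qquad b=B(n-2),\qquad T=B(2n+1)-1,\qquad w=n^3(T+1).$$
The *station network* $\mathrm{St}(H)$ has a separate copy $H_{i,t}$ for each station $i\in[b]$ and round $t\in[T]$. It also has hub vertices $h_0,\dots,h_{T+1}$, with source $h_0$ and sink $h_{T+1}$. They are connected by:

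- a bundle from $h_{t-1}$ to the source of each $H_{i,t}$, and a bundle from its sink to $h_{t+1}$;
- bundles from $h_0$ to $h_1$ and from $h_T$ to $h_{T+1}$;
- a single *stay edge* from the sink of $H_{i,t}$ to the source of $H_{i,t+1}$, for $t<T$.

A path spends each round in a copy or at a hub. Changing stations costs one round.

An attacker who remembers a station can return to it every other round. The defender must then either repeat inspections or lose rounds by moving. If $c(H)=\alpha$, this wastes a fraction $\Omega(\sqrt\alpha)$ of the defender's effort. An attacker with only $M$ states forgets the station at a hub, and the defender wastes only a fraction $O(1/n)$.

Call $H$ *exposed* if, for every $M$-state measure $\mu$ on $H$, some path meets $\mu$-mass at least $|\mu|/n$.

**Lemma 2.** *(a) If $H$ is exposed, so is $\mathrm{St}(H)$. (b) If $c(H)\le\alpha\le1$, then*
$$c(\mathrm{St}(H))\le\Big(1+\frac3n\Big)\Big(1-\frac{\sqrt\alpha}{8}\Big)\alpha+\frac1{n^3}.$$

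Iteration drives the capture value down to $O(1/n^2)$, while every $M$-state attacker retains risk at least $1/n$.

**Proposition 2.** *Each of the following holds, for all sufficiently large $L$, in some common-graph game $G$ with $L$ layers and $L^{O(1)}$ edges.*

*(a) Given any $M\ge1$, every $M$-state attacker has risk at least*
$$\Omega\Big(\frac{\log L}{\log(M\log L)}\Big)\cdot c(G),$$
*with an absolute implied constant.*

*(b) Given $\epsilon\in(0,1)$, we have $c(G)\le\epsilon$, and every attacker with at most $L^\delta$ states has risk at least $1-\epsilon$. Here $\delta>0$ depends only on $\epsilon$.*

*(c) Every attacker with at most $\delta_0L$ states has risk at least $c(G)+\epsilon_0$, for absolute constants $\delta_0,\epsilon_0>0$.*

In a zero-sum game with payoffs in $[0,1]$ and $K\ge2$ opposing pure strategies, some mixture of $O(\epsilon^{-2}\log K)$ pure strategies is $\epsilon$-optimal [Althöfer, 1994; Lipton and Young, 1994]. Here $K\le|E|^L$, so $O(\epsilon^{-2}L\log|E|)$ states suffice. On polynomial-size graphs, part (b) therefore determines the number of memory bits up to a constant factor. Part (c) determines the number of states up to a factor $O(\log L)$.

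## 5 Computing Equilibria on a Common Graph

### 5.1 Approximating Values and Equilibria

We use the following theorem of Petrank [1994]. There are constants $\eta\in(0,1)$ and $\Delta\ge3$ for which this problem is NP-hard. The input is a set of triples $\mathcal T\subseteq X\times Y\times Z$, where $|X|=|Y|=|Z|=m$ and each element lies in at most $\Delta$ triples. A *yes-instance* has $m$ disjoint triples. In a *no-instance*, every collection of disjoint triples has size at most $(1-\eta)m$. We may assume that each element lies in some triple.

The network $\mathrm{Mat}(H)$ is a sequence of slots, each with an entry vertex and an exit vertex. Single *guard edges* join the source to the first entry, each exit to the next entry, and the last exit to the sink. A slot consists of parallel *branches*. A branch is a sequence of separate copies of $H$, linked by single edges to each other and to the slot's entry and exit. Each copy has a label.

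- First come slots indexed by $x\in X$. Slot $x$ has a branch for each triple $\tau=(x,y,z)$. This branch has two copies, labeled $(\tau,y)$ and $(\tau,z)$.
- Next come slots indexed by pairs $(\tau,v)$, where $v$ is the $Y$- or $Z$-element of $\tau$. Each has two branches of one copy, labeled $(\tau,v)$ and $v$ respectively.

Finally, for each label, use bundles to connect the source, the copies with that label in slot order, and the sink. We call this the label's *route*.

An attacker strategy $\mu$ on $H$ defines a strategy $\mu'$ on $\mathrm{Mat}(H)$. It follows the route of a uniformly random label, plays $\mu$ independently in each copy, and chooses bundle edges uniformly. If $\mu$ is Markovian, so is $\mu'$, since each copy identifies its label. Put $\kappa=\eta/(2\Delta+2)$.

**Lemma 3.** *(a) For a yes-instance, if some path of $H$ meets all paths of $H$, then the same is true of $\mathrm{Mat}(H)$. (b) For a no-instance, if $\mu$ has risk at most $\lambda\le1$, then $\mu'$ has risk at most $\lambda-\kappa\lambda^2+(\Delta+1)/w$.*

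Let $\mathrm{SUBEXP}=\bigcap_{a>0}\mathrm{DTIME}(2^{n^a})$. Approximating a value $c$ within a factor $R$ means returning a number in $[c/R,c]$.

**Proposition 3.** *The following hold for common-graph games.*

*(a) For every $\epsilon\in(0,1)$, it is NP-hard to distinguish $c(G)=1$ from $c(G)\le\epsilon$.*

*(b) Fix $\gamma<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm outputs a profile, as lists of paths and probabilities, with equilibrium gap at most $\gamma$.*

*(c) Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no quasi-polynomial algorithm approximates $c(G)$ within a factor $o(\log L/\log\log L)$.*

*Remark.* Passing to the line graph and adding a source turns shared edges into shared non-source vertices. Proposition 3 therefore also holds for the shared-vertex interdiction rule used in the experiments of Černý et al. We prove the memory bounds only for shared edges.

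### 5.2 Best Responses to Markovian Attackers

The attacker strategy in the reduction is explicit and Markovian. For responses to such strategies, the bound is tight.

**Proposition 4.** *Given a common-graph game and a Markovian attacker, a defender path whose capture probability is within a factor $O(\log L/\log\log L)$ of the best can be found in quasi-polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no quasi-polynomial algorithm achieves a factor $o(\log L/\log\log L)$.*

## 6 Conclusion

Giving both players the same graph restores neither Markovian equilibria nor, unless $\mathrm P=\mathrm{NP}$, efficient constant-factor approximation. Our bounds are tight for the attacker's memory in bits and, conditionally, for quasi-polynomial responses to Markovian attackers. We do not prove matching upper bounds for the loss from Markovian play or for approximating the capture value.

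## References

- I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 1994.
- R. E. Berker, E. Tewolde, I. Anagnostides, T. Sandholm and V. Conitzer. The value of recall in extensive-form games. arXiv:2412.19659, 2024.
- J. Černý, C. K. Ling, C. Kroer and G. Iyengar. Layered graph security games. *IJCAI*, 2024. arXiv:2405.03070.
- C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. *FOCS*, 2005.
- R. Ghuge and V. Nagarajan. Quasi-polynomial algorithms for submodular tree orienteering and other directed network design problems. *SODA*, 2020.
- F. Grandoni, B. Laekhanukit and S. Li. $O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: a tight quasi-polynomial-time algorithm. *STOC*, 2019.
- E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan and N. Wang. Integrality ratio for group Steiner trees and directed Steiner trees. *SIAM Journal on Computing*, 2007.
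- E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.
- B. G. Kaplowitz et al. Epsilon-Nash equilibria in history-dependent SA-MDPs. arXiv:2609.18829, 2026.
- H. W. Kuhn. Extensive games and the problem of information. *Contributions to the Theory of Games II*, 1953.
- X. Lin et al. Resource-aware intrusion detection in infrastructure networks: a game-theoretic approach. arXiv:2608.06655, 2026.
- R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.
- E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 1994.
- S. Samanta, K. Kimura, M. Yokoo and P. Dey. MLN-EIGS: a multilayer network framework for solving Stackelberg escape interdiction games on dynamic transportation networks. arXiv:2609.10556, 2026.
- Y. Zhang, B. An, L. Tran-Thanh, Z. Wang, J. Gan and N. R. Jennings. Optimal escape interdiction on transportation networks. *IJCAI*, 2017.

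## A Proofs

### A.1 Markovian Defenders

**Proof of Lemma 1.** Every path traverses a whole pair. Indeed, its first copy is either $S_1$ or some $F_j$. After $F_j$ with $j<n$, it must continue through $S_j$ or $F_{j+1}$.

Let the defender draw $J\in[n]$ uniformly, take $S_i$ in slots $i<J$, and take $F_{i+1}$ in slots $i\ge J$. Inside each copy, the defender plays an optimal strategy of $H$. This visits one copy of every pair other than pair $J$, which proves the first claim.

Now fix a Markovian defender. Let $f_i$ and $s_i$ be its probabilities of traversing $F_i$ and $S_i$, with $f_1=s_n=0$. No path traverses both copies in a slot, so $s_i+f_{i+1}\le1$. The first index $i$ with $s_i\le1/2$ therefore also has $f_i\le1/2$.

Conditioned on entering a copy, the defender plays a Markovian strategy of $H$. The attacker can thus choose paths in $F_i$ and $S_i$ such that the events $\mathcal F$ and $\mathcal S$ of being met there each have probability at most $\lambda/2$. For an absent copy, the event is empty.

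Both events imply that the defender passes $u_{i-1}$. Given this, they are independent by the Markov property. Hence $\Pr[\mathcal F\cap\mathcal S]\ge\Pr[\mathcal F]\Pr[\mathcal S]$, and
$$\Pr[\mathcal F\cup\mathcal S]\le1-(1-\lambda/2)^2=\lambda-\lambda^2/4.$$
The attacker completes the path using at most two bundles. Each contains an edge that the defender uses with probability at most $1/w$. ∎

**Proof of Proposition 1.** Start with one edge and apply the ladder $k\ge2$ times, with $n=k^2$ and $w=(k+8)^2$. The capture value is at least $(1-k^{-2})^k\ge1-1/k$.

After $j$ steps, every Markovian guarantee is at most $8/(j+8)$. This follows by induction, since for $8\le r\le k+8$,
$$\frac8r-\frac{16}{r^2}+\frac2w\le\frac8r-\frac8{r^2}\le\frac8{r+1}.$$
Each step multiplies the edge count by $k^{O(1)}$, so there are at most $k^{Ck}$ edges for some constant $C\ge1$. With $k=\lfloor\log L/(2C\log\log L)\rfloor$, this is at most $\sqrt L$. Subdivide as in Section 3.2. ∎

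### A.2 Attackers with Bounded Memory

We use three properties of an $M$-state measure.

- **(P1)** Its restriction to paths avoiding a given edge set is an $M$-state measure. Set the corresponding matrices to zero.
- **(P2)** Its restriction to paths traversing a copy of $H$, projected onto that copy, is an $M$-state measure on $H$. Sum the prefixes into $a$ and the suffixes into $z$.
- **(P3)** Its restriction to paths through a given vertex is a sum of $M$ product measures on prefixes and suffixes. Expand the matrix product at that vertex.

**Proof of Lemma 2(a).** Fix an $M$-state measure $\mu$ on $\mathrm{St}(H)$ and a block $I$ of $2n$ consecutive rounds. A *sweep* is a path segment through all copies $H_{i,t}$, $t\in I$, of one station $i$, joined by stay edges. Let $\gamma$ be the largest $\mu$-mass met by a sweep. We claim that
$$\gamma\ge\frac{|\mu|}{b+2nM}=\frac{|\mu|}{B(n-1)}.\tag{1}$$

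Let $\nu$ be the restriction of $\mu$ to paths using no stay edge between two rounds of $I$. Let $\sigma_i$ be the $\mu$-mass of paths using such an edge at station $i$, so that $\sum_i\sigma_i\ge|\mu|-|\nu|$. Let $\rho_i$ be the $\nu$-mass of paths visiting station $i$ during $I$.

Partition the paths counted by $\rho_i$ according to the first round $t\in I$ in which they visit $i$. By (P1) and (P2), each part projects to an $M$-state measure on $H_{i,t}$. Since $H$ is exposed, one sweep of station $i$ meets at least a $1/n$ fraction of every part. It also meets all paths counted by $\sigma_i$, none of which is counted by $\rho_i$. Therefore
$$\gamma\ge\sigma_i+\rho_i/n,\qquad\text{and in particular}\qquad\rho_i\le n\gamma.\tag{2}$$

During $I$, a path in the support of $\nu$ alternates between copies and hubs, so it makes exactly $n$ visits. Call a visit *repeated* if the same station is visited later in $I$. Counting last visits gives
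$$\sum_i\rho_i=n|\nu|-\sum_{t\in I}\nu(\text{a repeated visit occurs in round }t).\tag{3}$$

Such a path with a repeated visit in round $t$ passes through $h_{t+1}$. By (P3), the restriction of $\nu$ to paths through this hub is $\sum_{s=1}^M x_s\otimes y_s$, where $x_s$ weights prefixes and $y_s$ weights suffixes. The contribution of term $s$ to the mass of repeated visits in round $t$ is
$$\sum_i x_s(\text{at }i\text{ in round }t)\;y_s(\text{at }i\text{ later in }I)\;\le\;\max_i\,|x_s|\;y_s(\text{at }i\text{ later in }I).$$
Since $x_s\otimes y_s\le\nu$, the right side is at most $\max_i\rho_i\le n\gamma$. There are $M$ terms and $2n$ rounds, so (3) gives $\sum_i\rho_i\ge n|\nu|-2n^2M\gamma$. Summing (2) over the stations now yields
$$b\gamma\ge(|\mu|-|\nu|)+|\nu|-2nM\gamma,$$
which proves (1).

Divide the $T$ rounds into $B$ blocks of length $2n$, separated by single rounds. Choose a sweep in each block in turn, applying (1) to the paths not met so far. This is allowed by (P1). The sweeps can be joined into one path through the hubs of the separating rounds. The fraction of mass that this path misses is at most
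$$\Big(1-\frac1{B(n-1)}\Big)^B\le e^{-1/(n-1)}\le1-\frac1n.\qquad∎$$

**Proof of Lemma 2(b).** Put $\theta=\sqrt\alpha$ and $\varphi(j)=1-(1-\alpha)^j=\alpha\sum_{l=0}^{j-1}(1-\alpha)^l$. We first show that, for every integer $j\ge0$,
$$\varphi(j)\le\alpha(1-\theta/8)(j+1/2).\tag{4}$$
If $j\le2/\theta$, then $2j+1\le5/\theta$, and
$$\varphi(j)\le\alpha j=\alpha\Big(1-\frac1{2j+1}\Big)(j+1/2)\le\alpha(1-\theta/5)(j+1/2).$$
If $j>2/\theta$, at least half of the indices $l$ satisfy $l\ge\lfloor j/2\rfloor\ge j/4>1/(2\theta)$. For these, $(1-\alpha)^l\le e^{-\theta/2}\le1-\theta/4$. Hence $\varphi(j)\le\alpha j(1-\theta/8)$. This proves (4).

Let the attacker choose a station and a parity uniformly. The attacker visits that station in rounds of that parity and passes through hubs in all other rounds. In each copy the attacker independently plays an optimal strategy of $H$, and in each bundle chooses a uniform edge.

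Fix a defender path. The attacker uses $T+1$ bundles and no stay edges. A meeting outside the copies thus has probability at most $(T+1)/w=n^{-3}$.

Split the rounds that the defender spends in copies into maximal intervals, of lengths $r_1,r_2,\dots$. Each interval is spent at one station. Successive intervals are separated by a hub round, so $\sum_l(r_l+1)\le T+1$. Consider an interval of length $r$, with $j_0$ even and $j_1$ odd rounds. By (4), a meeting in its copies has probability at most
$$\frac{\varphi(j_0)+\varphi(j_1)}{2b}\le\alpha(1-\theta/8)\,\frac{r+1}{2b}.$$
Sum over the intervals, and use $\frac{T+1}{2b}=\frac{2n+1}{2n-4}\le1+\frac3n$ for $n\ge12$. ∎

**Proof of Proposition 2.** Let $n\ge64$ be even and put $k=(n-64)/2$. Let $G_0$ be one edge and $G_{j+1}=\mathrm{St}(G_j)$. By Lemma 2(a), every $G_j$ is exposed.

We claim that $c(G_j)\le(1+j/32)^{-2}$ for $j\le k$. This holds for $j=0$. For the induction step, put $y=1+j/32\le n/64$. Lemma 2(b) with $\alpha=y^{-2}$ gives
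$$c(G_{j+1})\le\frac1{y^2}\Big(1+\frac4n-\frac1{8y}\Big)\le\frac1{y^2}\Big(1-\frac1{16y}\Big)\le\frac1{(y+1/32)^2}.$$
Thus $G_k$ is exposed and $c(G_k)\le4096/n^2$. Each step multiplies the edge count by $(nM)^{O(1)}$. Hence $G_k$ has at most $(nM)^{Cn}$ edges, for an absolute constant $C\ge1$.

*(a)* Let $n$ be the largest even integer not exceeding $\log L/(2C\log(M\log L))$. If $n<64$, the claim follows because every risk is at least $c(G)$. Otherwise $G_k$ has at most $\sqrt L$ edges, and every $M$-state attacker has risk at least $1/n\ge(n/4096)\,c(G_k)$. Subdivide to obtain $L$ layers.

*(b)* Put $R=\lceil n\ln(1/\epsilon)\rceil$ copies of $G_k$ in series. By a union bound, the capture value is at most $4096R/n^2$. Fix $n$ large enough that this is at most $\epsilon$.

Against an $M$-state attacker, choose the defender's path one copy at a time. By (P1), (P2) and exposure, each choice meets at least a $1/n$ fraction of the mass not yet met. The attacker escapes with probability at most $(1-1/n)^R\le\epsilon$. With $\delta=1/(2Cn)$ and $M=\lfloor L^\delta\rfloor$, the network has $O_\epsilon(\sqrt L)$ edges, so it fits in $L$ layers when $L$ is large.

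*(c)* Take $n=10^4$ and let $H$ consist of $n$ parallel edges. Then $H$ is exposed and $c(H)=1/n$. By Lemma 2, $\mathrm{St}(H)$ is exposed and has capture value at most $0.9991/n$. It has $O(M^3)$ edges, and its longest path has $2T+1=O(M)$ edges. Take $M=\lfloor\delta_0L\rfloor$ for a small constant $\delta_0$, and $\epsilon_0=0.0009/n$. ∎

### A.3 Hardness and Best Responses

**Proof of Lemma 3(a).** Fix $m$ disjoint triples. The defender takes every guard edge and, in slot $x$, the branch of the chosen triple containing $x$. In slot $(\tau,v)$, the defender takes the branch labeled $v$ if $\tau$ is chosen, and the other branch otherwise. This visits a copy of every label. Inside each copy, the defender follows a path meeting all paths of $H$.

An attacker path using a guard edge is met. Any other path avoids all slot entries and exits, so it begins on the route of some label. It can leave a route only through the edge from $(\tau,y)$ to $(\tau,z)$ in an $X$-slot. That edge enters the first copy labeled $(\tau,z)$. The path therefore traverses every copy of the last label it uses, and is met in one of them. ∎

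**Proof of Lemma 3(b).** There are $N=2m+2|\mathcal T|\le(2\Delta+2)m$ labels. Fix a defender path $q$. Every bundle leaving a copy leads to a later slot or to the sink. Hence $q$ traverses copies from at most one branch of each slot, and at most $N$ copies in total.

Let $U$ be the number of labels that $q$ misses entirely. We claim that $U\ge\eta m$. In each $X$-slot, select the triple whose branch $q$ uses, or any triple if it uses none. Let $D$ be the number of elements of $Y\cup Z$ lying in no selected triple.

For each covered element of $Y\cup Z$, mark one selected triple containing it. The triples marked both for $Y$ and for $Z$ are disjoint, and there are at least $m-D$ of them. Thus $D\ge\eta m$.

Now let $v$ be an uncovered element. Either $q$ misses label $v$, or it takes the branch labeled $v$ in some slot $(\tau,v)$. In the second case $\tau$ is not selected, so $q$ misses both copies labeled $(\tau,v)$. Distinct elements give distinct missed labels. Therefore $U\ge D\ge\eta m\ge\kappa N$.

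If $q$ visits $j\ge1$ copies of the attacker's label, a meeting in those copies has probability at most
$$1-(1-\lambda)^j\le\lambda+(j-1)\lambda(1-\lambda).$$
Over the $N-U$ visited labels, the numbers $j-1$ sum to at most $U$. Averaging over labels, a meeting inside a copy has probability at most
$$\frac{\lambda(N-U)+\lambda(1-\lambda)U}{N}=\lambda-\frac UN\lambda^2\le\lambda-\kappa\lambda^2.$$
Each route has at most $\Delta+1$ bundles, which add at most $(\Delta+1)/w$. ∎

**Proof of Proposition 3.** Start with one edge and apply $\mathrm{Mat}$ $k$ times, with $w=\lceil2(\Delta+1)(k+1)^2/\kappa\rceil$. This produces a network $G_k$ and a Markovian attacker strategy $\mu_k$. The network has between $2^k$ and $(mk)^{O(k)}$ edges. Both objects can be constructed in time polynomial in that number. Subdivide using $L=2|E(G_k)|+1$ layers.

For a yes-instance, Lemma 3(a) gives a path meeting all paths, so $c(G_k)=1$.

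For a no-instance, we claim that the strategy after $j\le k$ steps has risk at most $\lambda_j=1/(1+\kappa j/2)$. Indeed, $\lambda_j\ge1/(k+1)$, so $(\Delta+1)/w\le\kappa\lambda_j^2/2$. Lemma 3(b) then bounds the next risk by
$$\lambda_j\Big(1-\frac{\kappa\lambda_j}2\Big)\le\frac{\lambda_j}{1+\kappa\lambda_j/2}=\lambda_{j+1}.$$
In particular, $c(G_k)\le\lambda_k$.

*(a)* Choose a constant $k$ with $\lambda_k\le\epsilon$. The reduction takes polynomial time.

*(b)* Choose a constant $k$ with $\lambda_k<1-\gamma$, and consider the defender's strategy in a profile with gap at most $\gamma$. For a yes-instance its guarantee is at least $1-\gamma$, so it meets $\mu_k$ with at least that probability. For a no-instance it meets $\mu_k$ with probability at most $\lambda_k$. Since $\mu_k$ is Markovian, dynamic programming computes this probability in polynomial time and decides the instance.

*(c)* Fix $a\in(0,1)$ and take $k=\lceil m^a\rceil$. Then $\log L=O(k\log k/a)$ and $\log\log L\ge\log k$. A factor $o(\log L/\log\log L)$ is therefore $o(k)$, which is below $1/\lambda_k$ for large $m$. Such an approximation distinguishes the two cases.

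A quasi-polynomial algorithm would do so in time $2^{(k\log m)^{O(1)}}\le2^{m^{C'a}}$ for large $m$, with $C'$ independent of $a$. Since $a$ is arbitrary, this gives $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. ∎

**Proof of Proposition 4.** The best response to $\mu_k$ has capture probability 1 for a yes-instance and at most $\lambda_k$ for a no-instance. The lower bound follows as in Proposition 3(c).

For the upper bound, we apply recursive greedy [Chekuri and Pál, 2005] with $r=\max(2,\lceil\log L\rceil)$ pieces. Let $f(S)$ be the probability that the attacker uses an edge of $S$. This function is monotone and submodular, and dynamic programming evaluates it in polynomial time. Write $f_W(S)=f(W\cup S)-f(W)$.

Suppose that $v$ is reachable from $u$ and lies at most $r^h$ layers later. For any edge set $W$, we construct a $u$–$v$ path that maximizes $f_W$ within a factor $h+1$. For $h=0$, return the single edge.

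For $h\ge1$, divide the layers into at most $r$ intervals of length at most $r^{h-1}$. Enumerate all feasible sequences of vertices at their boundaries. For each sequence, compute pieces $P_1,P_2,\dots$ recursively, using $W_j=W\cup P_1\cup\dots\cup P_{j-1}$ for piece $j$. Return the best concatenation.

Let $Q$ be an optimal path, with pieces $Q_j$. Let $P$ be the concatenation computed for the boundary vertices of $Q$. By submodularity and induction,
$$f_W(Q)\le f_W(P)+\sum_jf_{W_j}(Q_j)\le f_W(P)+h\sum_jf_{W_j}(P_j)=(h+1)f_W(P).$$

Run this procedure from the source to each reachable target, with $W=\emptyset$ and $h=\lceil\log L/\log r\rceil$, and keep the best path. The ratio is $O(\log L/\log\log L)$. On a graph with vertex set $V$, the number of calls is $(r|V|^r)^{O(h)}=|V|^{O(\log^2L)}$, which is quasi-polynomial. ∎
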